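# A sharp lower bound for edge selection in high-dimensional polynomial graphical models, attained by quadratic scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a continuous pairwise Markov random field can be learned from the Hyvärinen score, with no normalizing constant. The known guarantees worsen as the interactions get stronger, and it is natural to blame the score. We show that in high dimensions the likelihood cannot avoid such a loss either.

We consider models on a $d$-dimensional cube with polynomial potentials of fixed degree $m\ge2$, a fixed bound $s\ge10$ on the vertex degrees, and coefficients of $\ell_1$ norm at most $\kappa$ at each vertex. The task is to report every edge of strength at least $\rho$ and no false edge; weaker edges may be present. Strength is normalized so that $O(\rho^{-2})$ observations reject any single pairwise model lacking the edge. For large $\kappa$ and small $\rho$, the minimax sample size has order
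$$\kappa^{2\lceil m/2\rceil}\rho^{-2}\log d,$$
provided $\kappa^{2\lceil m/2\rceil}\rho^{-1}\log d\le d^{1/2-\gamma}$ for a fixed $\gamma>0$. Constrained quadratic scoring attains it in polynomial time, without eigenvalue or incoherence conditions. Some restriction on the dimension is necessary, since for fixed $d$ the likelihood pays only a logarithm of $\kappa$. For smooth nonparametric potentials in sufficiently high dimension, the lower bound is exponential in $\kappa$.

## 1 Introduction

Pairwise graphical models describe dependence among many variables through functions of two variables at a time. Their likelihood is usually intractable, so they are often fitted by other criteria. Janofsky (2018) proposed regularized minimization of the Hyvärinen score, which is quadratic in the natural parameters, and applied it to potentials expanded in Legendre polynomials. His guarantees require eigenvalue and incoherence conditions. They also deteriorate with the largest total weight $\kappa$ of the parameters at a vertex, which we call the *width*. He observed that the regularized likelihood has stronger guarantees for nonparametric edge selection, and asked whether a tractable method can match them.

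In this work we answer the corresponding minimax question for series of a fixed degree $m\ge2$, on graphs of bounded degree, when the dimension is a sufficiently large power of the width and the inverse signal. The answer is yes. Finding all edges of strength $\rho$, without false edges, takes order $\kappa^{2\lceil m/2\rceil}\rho^{-2}\log d$ observations. Quadratic scoring with a subset search achieves this, and no procedure does better, whatever its running time. The factor $\kappa^{2\lceil m/2\rceil}$ appears in no comparison of two models, and it disappears in fixed dimension. It arises because many undetectable interactions can jointly imitate one edge. For nonparametric potentials, the same construction gives a factor exponential in $\kappa$ once $d$ is large enough.

## 2 Background

### 2.1 Graphical Models

We rescale the cube to $[-1,1]^d$, with $d\ge2$. Let $\phi_1,\phi_2,\dots$ be the nonconstant Legendre polynomials, orthonormal for the uniform distribution. The exponential series model of degree $m$ is
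$$p(x)\propto\exp\Big\{\sum_i\psi_i(x_i)+\sum_{i<j}\psi_{ij}(x_i,x_j)\Big\},\tag{1}$$
$$\psi_i=\sum_{k\le m}\theta_i^k\phi_k(x_i),\qquad \psi_{ij}=\sum_{k,l\le m}\theta_{ij}^{kl}\phi_k(x_i)\phi_l(x_j).$$
Its conditional independence graph $E(p)$ consists of the pairs with $\theta_{ij}\ne0$. For $\kappa\ge1$, let $\mathcal P_m(d,s,\kappa)$ be the set of such densities with maximum vertex degree at most $s$ and
$$\|\theta_i\|_1+\sum_{j\ne i}\|\theta_{ij}\|_1\le\kappa\quad\text{for all }i.$$

Throughout, $h=\lceil m/2\rceil$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change between occurrences.

### 2.2 Edge Strength

When the width is large, an edge with large coefficients can act only on a region that the data never visit. We therefore measure edges under $p$. The *strength* $\rho_{ij}(p)$ is defined by
$$\rho_{ij}(p)^2=\inf_g\ \mathbb E_p\big[1\wedge(\log p-g)^2\big].\tag{2}$$
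Here $g$ ranges over sums of measurable functions of at most two variables, none of which involves both $x_i$ and $x_j$. Thus $\rho_{ij}$ measures the part of the edge that no other pairwise terms can reproduce.

**Proposition 2.1.**

1. If $q$ is a positive pairwise density with no $\{i,j\}$ term, then $\int\sqrt{pq}\le1-c\rho_{ij}(p)^2$, with $c$ absolute.
2. For $p\in\mathcal P_m(d,s,\kappa)$, we have $e^{-C\kappa}\|\theta_{ij}\|_2\le\rho_{ij}(p)\le C\|\theta_{ij}\|_2$.

By part 1, $O(\rho_{ij}^{-2})$ observations distinguish $p$ from any one model lacking the edge, at any width. By part 2, strength is equivalent to the usual coefficient norm when the width is bounded.

An estimate $\widehat E$ *succeeds at level $\rho$* if
$$\{\{i,j\}:\rho_{ij}(p)\ge\rho\}\subseteq\widehat E\subseteq E(p).$$
This is exact recovery when every edge has strength at least $\rho$. Let $n^*(\mathcal P,\rho)$ be the smallest sample size at which some procedure succeeds with probability at least $2/3$ for every $p\in\mathcal P$.

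### 2.3 Hyvärinen Score

Let $w(x)=1-x^2$ and $a\in\{1,2\}$. For a *local potential* $F=\psi_i+\sum_{j\ne i}\psi_{ij}$, the weighted Hyvärinen score at vertex $i$ is
$$H_i(x,F)=\tfrac12w(x_i)^a(\partial_iF)^2+\partial_i\big\{w(x_i)^a\partial_iF\big\}.$$
It is a convex quadratic function of the coefficients of $F$. The weight $a=2$ is the one used by Janofsky (2018). Our sharp result uses $a=1$.

## 3 Previous Work

Hyvärinen (2005, 2007) introduced score matching. Janofsky (2018), Lin et al. (2016) and Sun et al. (2015) proved selection guarantees for regularized versions under incoherence conditions. Yu et al. (2019) studied general weights, including weights that vanish linearly at the boundary. Fan et al. (2026) treat series models on bounded domains under restricted conditioning and margin assumptions.

Shah et al. (2021) learn bounded continuous pairwise models with $O(\log d)$ observations and constants exponential in the width. Koehler et al. (2023) show that score matching can be much less efficient than the likelihood for multimodal distributions. For polynomial families on $\mathbb R^d$, Pabbaraju et al. (2023) give asymptotic bounds and Smedira et al. (2026) give finite-sample bounds. Those two results concern coefficient error. They are polynomial in both width and dimension, and do not identify the exponent.

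Santhanam and Wainwright (2012) prove lower bounds exponential in the width for Ising models, by making different graphs nearly indistinguishable. Proposition 2.1 rules out that mechanism here. Our lower bound is closer to that of Ren et al. (2015), who average over weak nuisance couplings to show that an entry of a precision matrix can be hard to estimate.

Several tools are borrowed. The lower bound uses the second moment method (Ingster and Suslina, 2003), the Peierls argument, and a quadratic penalty for conjunction (Rosenberg, 1975). The upper bound verifies the exponential moment condition for fast rates studied by van Erven et al. (2015). The identity in Lemma 9.3 is the classical one behind Hermite's two-point quadrature.

## 4 Score Matching Estimator

Given independent observations $X^1,\dots,X^n$ from $p$, set
$$\widehat L_i(F)=\frac1n\sum_{\alpha=1}^nH_i(X^\alpha,F).$$
Let $\mathcal F_i$ be the set of local potentials at $i$ of degree $m$, with at most $s$ nonzero edge terms and coefficient $\ell_1$ norm at most $\kappa$. The increase in score caused by forbidding the neighbor $j$ is
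$$T_{ij}=\min_{F\in\mathcal F_i:\ \theta_{ij}=0}\widehat L_i(F)-\min_{F\in\mathcal F_i}\widehat L_i(F).$$
For a sufficiently large constant $C_1=C_1(m)$, our estimator is
$$\widehat E=\{\{i,j\}:\max(T_{ij},T_{ji})>\lambda_n\},\qquad\lambda_n=\frac{C_1s\kappa\log(dn\kappa)}n.\tag{3}$$
It uses $m$, $s$ and $\kappa$, but not $\rho$.

## 5 Main Results

### 5.1 Model Selection by Quadratic Scoring

**Theorem 5.1.** Let $m,s\ge1$ and $p\in\mathcal P_m(d,s,\kappa)$. With probability at least $1-1/(dn)$, the estimator (3) has no false edge and contains every pair with
$$n\,\rho_{ij}(p)^2\ge Cs\,\kappa^{2h+a-1}\log(dn\kappa).$$

Suppose in addition that $\mathbb E_p[w(X_i)^a(\partial_iF)^2]\ge\underline\epsilon\|\theta\|_2^2$ for every $i$ and every local potential $F$ of degree $m$ with coefficients $\theta$. Then, on the same event, $\widehat E$ also contains every pair with
$$n\,\underline\epsilon\,(1\wedge\|\theta_{ij}\|_2^2)\ge Cs^2\kappa\log(dn\kappa).$$

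**Remark 5.2.** For $a=2$, the additional hypothesis is the lower eigenvalue assumption of Janofsky (2018). For fixed $m$ and $s$, the proof of his selection theorem needs $n\min_E\|\theta_{ij}\|^2\gg\kappa^2\log d$, together with incoherence. At the cost of a subset search, Theorem 5.1 removes incoherence and replaces $\kappa^2\log d$ by $\kappa\log(dn\kappa)$.

### 5.2 Minimax Lower Bound

**Theorem 5.3.** Fix $m\ge2$ and $\gamma\in(0,1/2)$. There are constants $c,C$, depending only on $m$ and $\gamma$, such that for $s\ge10$, $d\ge C$, $\kappa\ge C$ and $0<\rho\le c$,
$$n^*(\mathcal P_m(d,s,\kappa),\rho)\ge c\min\Big\{\frac{\kappa^{2h}\log d}{\rho^2},\ \frac{d^{1/2-\gamma}}\rho\Big\}.$$

**Corollary 5.4.** Under these conditions, fix $s$ and suppose that $\kappa^{2h}\rho^{-1}\log d\le d^{1/2-\gamma}$. Then
$$n^*(\mathcal P_m(d,s,\kappa),\rho)\asymp\frac{\kappa^{2\lceil m/2\rceil}\log d}{\rho^2},$$
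and the estimator (3) with $a=1$ attains this order.

The corollary cannot hold in all dimensions.

**Proposition 5.5.** A likelihood ratio procedure succeeds at level $\rho$ on $\mathcal P_m(d,s,\kappa)$, with probability at least $1-1/(dn)$, whenever $n\rho^2\ge Csd\log(dn\kappa)$.

**Remark 5.6.** For fixed $d$, strong interactions cost the likelihood only a logarithmic factor. In the range of Corollary 5.4, its worst-case cost is at least that of quadratic scoring, up to a constant. In that range the weight $a=2$ is within one factor of $\kappa$ of optimal.

### 5.3 Lower Bound for the Nonparametric Pairwise Model

Let $\mathcal S_r(d,s,\kappa)$ be the set of densities (1) with general potentials, maximum vertex degree at most $s$, and $\|\psi_i\|_{C^r}+\sum_j\|\psi_{ij}\|_{C^r}\le\kappa$ for every $i$. These potentials belong to the Sobolev space of order $r$.

**Theorem 5.7.** Fix an integer $r\ge1$ and $\gamma\in(0,1/2)$. There are constants $c,C$, depending only on $r$ and $\gamma$, such that for $s\ge10$, $d\ge C$, $\kappa\ge C$ and $0<\rho\le c$,
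$$n^*(\mathcal S_r(d,s,\kappa),\rho)\ge c\min\Big\{\frac{e^{c\kappa}\log d}{\rho^2},\ \frac{d^{1/2-\gamma}}\rho\Big\}.$$

**Remark 5.8.** Take $\kappa$ to be a large multiple of $\log d$. Then edges of constant strength require at least order $d^{1/2-\gamma}$ observations. Thus, for any fixed $r$, no method has a sample size polynomial in $\kappa$, $1/\rho$ and $\log d$ on this class.

## 6 Algorithms

For each vertex and each candidate neighborhood of size at most $s$, we minimize a convex quadratic over an $\ell_1$ ball of dimension at most $m+sm^2$. All the statistics $T_{ij}$ are obtained by comparing these $O(d^{s+1})$ values. For fixed $m$ and $s$, this takes polynomial time and evaluates no normalizing constant.

## 7 Discussion

In the range of Corollary 5.4, replacing the likelihood by a quadratic score costs only a constant factor in the minimax sample size for edge selection. The lower bound uses very weak nuisance edges, and we make no claim for classes that forbid them.

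Several questions remain. For constant $\rho$, our bounds place the sample size at which the width stops mattering between about $\sqrt d$ and $d$. We have not determined the dependence on $m$ and $s$, nor whether a single group-penalized program attains the optimal rate. Theorem 5.7 is only a lower bound and does not determine the Sobolev rates in Janofsky's original question.

## 8 Proofs

*Proof of Proposition 2.1.* Since $(e^{y/2}-1)^2\ge c(1\wedge y^2)$,
$$1-\int\sqrt{pq}=\tfrac12\mathbb E_p\big(\sqrt{q/p}-1\big)^2\ge c\,\mathbb E_p[1\wedge\log^2(p/q)].\tag{4}$$
This proves part 1.

The upper bound in part 2 follows by taking $g=\log p-\psi_{ij}$. For the lower bound, draw the coordinates other than $i,j$ from $p$, and draw two independent uniform values for each of $x_i$ and $x_j$. Each of the four resulting points has density at most $e^{C\kappa}p$. The alternating sum $Z$ of $\log p-g$ over these points equals that of $\psi_{ij}$. Hence $\mathbb EZ^2=4\|\theta_{ij}\|_2^2$ and $|Z|\le C\kappa$, and
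$$c\kappa^{-2}\|\theta_{ij}\|_2^2\le\mathbb E[1\wedge Z^2]\le16e^{C\kappa}\,\mathbb E_p[1\wedge(\log p-g)^2].\qquad\square$$

## 9 Upper Bounds

Fix a vertex $i$, and let $F_i^*\in\mathcal F_i$ be its true local potential. All derivatives in this section are in $x_i$, and $w=w(x_i)$. Put
$$\bar w=w+1/\kappa,\qquad\ell=\sqrt{\bar w/\kappa}\le\bar w.$$
For $F\in\mathcal F_i$, define
$$\Delta=(F-F_i^*)',\qquad D^2=\frac{w^a\Delta^2}\kappa,\qquad N=\frac{\bar w^a}\kappa\sum_{k\ge0}\ell^{2k}(\Delta^{(k)})^2,$$
and $\delta_i(F)=\mathbb E_p[1\wedge D^2]$. The first two derivatives of every member of $\mathcal F_i$ are bounded by $C\kappa$.

**Lemma 9.1.** $\mathbb E_p[1\wedge N]\le C\delta_i(F)$.

*Proof.* Condition on the other coordinates, and let $\pi\propto e^{F_i^*}$ be the conditional density of $X_i$. To each $x\in[-1,1]$, attach an interval $I_x$ with endpoint $x$ and length $\ell(x)/16$, directed as follows.

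- If $w(x)\ge1/\kappa$, both directions stay inside $[-1,1]$. Choose one in which the derivative of $\log\pi$ at $x$ is nonnegative. Then $\log\pi\ge\log\pi(x)-C\kappa\ell(x)^2$ on $I_x$.
- If $w(x)<1/\kappa$, direct the interval toward the origin. Its length is of order $1/\kappa$, so $\log\pi\ge\log\pi(x)-C$ on $I_x$.

In both cases, $\pi\ge c\pi(x)$ on $I_x$ and $\sup_{I_x}w\ge c\bar w(x)$.

By equivalence of norms on polynomials of bounded degree,
$$\sup_{I_x}\Delta^2\ge c\sum_k\ell(x)^{2k}\Delta^{(k)}(x)^2.$$
By Remez's inequality, a polynomial of bounded degree is at least a constant fraction of its maximum modulus on three quarters of any interval. Applying this to $w$ and to $\Delta$ gives $D^2\ge cN(x)$ on half of $I_x$. Therefore
$$\pi(x)(1\wedge N(x))\le\frac C{\ell(x)}\int_{I_x}\pi(y)(1\wedge D(y)^2)\,dy.$$

If $y\in I_x$, then $|\bar w(y)-\bar w(x)|\le\bar w(x)/8$, so $\ell(x)\asymp\ell(y)$. It follows that $\int\ell(x)^{-1}\mathbf 1\{y\in I_x\}\,dx\le C$. Integrate the last display in $x$, and then over the other coordinates. $\square$

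**Lemma 9.2.** There is $\eta=\eta(m)>0$ such that for all $F\in\mathcal F_i$,
$$\mathbb E_p\exp\Big\{-\frac\eta{2\kappa}\big(H_i(X,F)-H_i(X,F_i^*)\big)\Big\}\le e^{-\eta\delta_i(F)/32}.$$

*Proof.* Let $u=-\eta w^a\Delta/\kappa$. Then $|u'|\le C\eta$, and also
$$u'^2\le C\eta^2\kappa^{-2}\big(w^{2a-2}\Delta^2+w^{2a}\Delta'^2\big)\le C\eta^2N.$$
Thus $u'^2\le C\eta^2(1\wedge N)$. For small $\eta$ we have $|u'|\le1/2$. Since $u(\pm1)=0$, the map $x\mapsto x+u(x)$ is an increasing bijection of $[-1,1]$. With $\pi$ as above, the ratio
$$R=\frac{\pi(x+u)(1+u')}{\pi(x)}$$
therefore has expectation one.

Taylor's theorem and the bound $\kappa u^2\le\eta^2D^2$ give
$$\log R\ge u(F_i^*)'+u'-C\eta^2D^2-u'^2.$$
Expanding the score, we obtain for small $\eta$
$$-\frac\eta\kappa\big(H_i(\cdot,F)-H_i(\cdot,F_i^*)\big)=u(F_i^*)'+u'-\frac\eta2D^2\le\log R+u'^2-\frac\eta4D^2.$$
By Cauchy–Schwarz, the square of the expectation in the lemma is at most
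$$\mathbb E_pe^{u'^2-\eta D^2/4}\le1-\frac\eta8\delta_i(F)+2\,\mathbb E_pu'^2.$$
Lemma 9.1 bounds the last term by $C\eta^2\delta_i(F)$. For small $\eta$, the right side is at most $1-\eta\delta_i(F)/16$. $\square$

The next lemma is the source of the exponent $2h$.

**Lemma 9.3.** If $F\in\mathcal F_i$ has no $\{i,j\}$ term, then $\rho_{ij}(p)^2\le C\kappa^{2h+a-1}\delta_i(F)$.

*Proof.* Let $f=F-F_i^*$, let $b(x_i)=(x_i^2-1)^h/(2h)!$, and set
$$\bar f=\sum_{k=0}^{2h}(-1)^kb^{(2h-k)}f^{(k)}.$$
Its derivative telescopes to $b^{(2h+1)}f+bf^{(2h+1)}$, which vanishes because $m\le2h$. The same holds for each term of $f$ separately. Hence $\bar f$ is a sum of univariate polynomials in the variables other than $x_i$, and $g=\log p+f-\bar f$ is admissible in (2).

We have $b^{(2h)}=1$ and $|b^{(2h-k)}|\le Cw^{(k-h)_+}$. For $1\le k\le2h$,
$$w^{2(k-h)_+}\le\kappa^{2h}\ell^{2k}.$$
For $k\le h$ this follows from $\ell\ge1/\kappa$. For $k>h$, the right side equals $(\kappa\bar w)^{2h-k}\bar w^{2k-2h}$, and $\kappa\bar w\ge1$. Consequently
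$$(f-\bar f)^2\le C\kappa^{2h}\sum_{k\ge1}\ell^{2k}(f^{(k)})^2=C\kappa^{2h}\bar w^{1-a}N\le C\kappa^{2h+a-1}N.$$
Truncate at one, take expectations, and apply Lemma 9.1. $\square$

*Proof of Theorem 5.1.* By Lemma 9.2 and Markov's inequality, for fixed $i$ and $F$, with probability at least $1-e^{-t}$,
$$\widehat L_i(F)-\widehat L_i(F_i^*)\ge\frac{\kappa\delta_i(F)}{16}-\frac{2\kappa t}{\eta n}.$$
In the coefficient $\ell_1$ norm, $\mathcal F_i$ has a $1/n$-net of size at most $d^s(3\kappa n)^{m+sm^2}$. Both $H_i(x,\cdot)$ and $\kappa\delta_i(\cdot)$ are $C\kappa$-Lipschitz in this norm. A union bound shows that, with probability at least $1-1/(dn)$,
$$\widehat L_i(F)-\widehat L_i(F_i^*)\ge\kappa\delta_i(F)/16-\lambda_n\quad\text{for all }i\text{ and }F\in\mathcal F_i.\tag{5}$$

Assume (5). If $\{i,j\}$ is not an edge, then $F_i^*$ is feasible in the first minimum defining $T_{ij}$, so $T_{ij}\le\lambda_n$. For any pair, $F_i^*$ is feasible in the second minimum, so
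$$T_{ij}\ge\frac\kappa{16}\inf_{F:\ \theta_{ij}=0}\delta_i(F)-\lambda_n.$$
The pair is selected when this infimum exceeds $32\lambda_n/\kappa$. Lemma 9.3 now gives the first claim.

For the second claim, let $t$ be the smaller of one and the norm of the true coefficient block $\theta_{ij}$. If $F$ omits $j$, shrink $F-F_i^*$ until its coefficient $\ell_2$ norm is $t$. This can only decrease $\mathbb E_p[1\wedge D^2]$. The difference has at most $Cs$ nonzero coefficients, so after shrinking $D^2\le Cs$. Hence $\delta_i(F)\ge\underline\epsilon t^2/(Cs\kappa)$, which gives the claim. $\square$

*Proof of Proposition 5.5.* Let $\widehat L(q)$ be the average negative log-likelihood, and put $\delta(q)=\mathbb E_p[1\wedge\log^2(p/q)]$. By (4), $\mathbb E_p\sqrt{q/p}\le e^{-c\delta(q)}$.

Both $\log q$ and $\delta(q)$ are $C$-Lipschitz in the coefficient $\ell_1$ norm. The class has a $1/n$-net of log-cardinality at most $Csd\log(dn\kappa)$. As in (5), with probability at least $1-1/(dn)$, every $q$ in the class satisfies
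$$\widehat L(q)-\widehat L(p)\ge c\delta(q)-\lambda,\qquad\lambda=Csd\log(dn\kappa)/n.$$
Select a pair when forbidding it raises the minimum of $\widehat L$ over the class by more than $\lambda$. Since $\delta(q)\ge\rho_{ij}(p)^2$ whenever $q$ omits $\{i,j\}$, the argument following (5) applies. $\square$

## 10 Lower Bounds

We store four signs in four large ferromagnets, and tilt the distribution by their product in two ways. One way uses a particular strong edge. The other uses many tiny interactions with random signs. The two differ only through fluctuations near the corners of the cube, which are of order $\kappa^{-h}$.

To prove both theorems together, fix an odd function $S$ with $|S|\le1$.

- For Theorem 5.3, take $S(x)=\int_0^xw^{h-1}\big/\int_0^1w^{h-1}$. It has degree $2h-1\le m$, and $1-S(x)\le C(1-x)^h$ on $[0,1]$.
- For Theorem 5.7, take $S$ infinitely differentiable and equal to one on $[1/2,1]$. Constants then depend on $r$ in place of $m$.

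Let $\beta$ exceed a large constant. For a small constant $c_0>0$, put
$$v=e^{-c_0\beta}+\int_0^1(1-S(x))^2\beta e^{-\beta(1-x)}\,dx.$$
Then $v\le C\beta^{-2h}$ in the first case and $v\le Ce^{-c\beta}$ in the second.

### 10.1 The Base Model

For every sufficiently large even $M$, there is a 3-regular graph $\mathcal H$ on $\{1,\dots,M\}$ whose edge boundaries satisfy $|\partial K|\ge c|K|$ whenever $|K|\le M/2$, with $c$ absolute (Bollobás, 1988).

For each $k\le M$, introduce nine variables: $y_k^1,\dots,y_k^4$, $t_k$, and $z_k^{l\pm}$ for $l\in\{1,3\}$. Let $\nu$ be the density whose logarithm is, up to a constant,
$$\beta\sum_{l=1}^4\Big(\sum_{kk'\in\mathcal H}y_k^ly_{k'}^l+4\sum_k(y_k^l)^2\Big)+\sum_k\sum_{l\in\{1,3\}}\sum_\pm z_k^{l\pm}\big(S(y_k^l)\pm t_k\big).$$
Define
$$Z_k^l=(z_k^{l+})^2-(z_k^{l-})^2,\qquad V_k=Z_k^1S(y_k^2)+Z_k^3S(y_k^4),\qquad\sigma=\prod_{l=1}^4\operatorname{sgn}y_1^l.$$
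Each $V_k$ is a sum of pairwise terms, and $|V_k|\le2$.

The density $\nu$ has two kinds of symmetry.

- The *block flip* $l$ negates every $y_k^l$. For $l\in\{1,3\}$, it also replaces every $z_k^{l\pm}$ by $-z_k^{l\mp}$. The four block flips act on disjoint sets of coordinates.
- The *local flip* $k$ negates $t_k$ and exchanges $z_k^{l+}$ with $z_k^{l-}$ for $l\in\{1,3\}$. It negates $V_k$ and fixes every other $V_{k'}$.

**Lemma 10.1.** Under $\nu$, the conditional density of $|y_k^l|$ given all other variables is at most $C\beta e^{-\beta(1-y)}$. Moreover,
$$\mathbb E_\nu\big(S(y_k^l)-\operatorname{sgn}y_1^l\big)^2\le Cv.$$

*Proof.* Condition also on the sign of $y_k^l$. Up to normalization, the log-density of its magnitude is $4\beta y^2+by+O(1)$, with $|b|\le3\beta$. Relative to $y=1$, this lies between $-11\beta(1-y)-C$ and $-\beta(1-y)+C$. The density bound follows.

It remains to show that $y_k^l$ and $y_1^l$ have opposite signs with probability at most $Ce^{-c\beta}$. We drop the superscript. Integrating out the $t$ and $z$ variables leaves a factor that is even in each $y$ variable. So, given the magnitudes, the signs in a block form an Ising model with couplings $\beta|y_ky_{k'}|$.

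By flipping the signs in $K$, we see that all edges of $\partial K$ join opposite signs with probability at most
$$\mathbb E_\nu\prod_{kk'\in\partial K}e^{-2\beta|y_ky_{k'}|}.$$
Keep only a matching of at least $|\partial K|/5$ edges. Bound each remaining factor by
$$e^{-\beta/2}+\mathbf 1\{|y_k|<1/2\}+\mathbf 1\{|y_{k'}|<1/2\}.$$
Expanding the product and using the conditional density bound shows that the expectation is at most $(Ce^{-\beta/2})^{|\partial K|/5}\le e^{-c\beta|K|}$, for $|K|\le M/2$.

If two vertices have opposite signs, one of them lies in a maximal connected set of constant sign with at most $M/2$ vertices. At most $9^j$ connected sets of size $j$ contain a given vertex, as one sees by walking around a spanning tree. The probability is therefore at most $2\sum_{j\ge1}9^je^{-c\beta j}\le Ce^{-c\beta}$. $\square$

**Lemma 10.2.** There are absolute constants $A,B>0$ such that
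$$\mathbb E_\nu\Big(\frac1M\sum_kV_k^2-2A-2B\sigma\Big)^2\le C(v+1/M).$$

*Proof.* Given all the $y$ variables, the $V_k$ are independent and bounded. Also
$$\mathbb E_\nu[V_k^2\mid y]=\Psi\big(S(y_k^1),\dots,S(y_k^4)\big)$$
for a fixed smooth function $\Psi$ on $[-1,1]^4$.

At a corner $\omega\in\{\pm1\}^4$, the block flips give $\Psi(\omega)=2A+2B\omega_1\omega_2\omega_3\omega_4$. Here $A=\mathbb E(Z^1)^2$ and $B=\mathbb EZ^1Z^3$ are computed at $\omega=(1,1,1,1)$. Let $\mu(b)$ be the second moment of the density proportional to $e^{bz}$ on $[-1,1]$. The $z$ variables are independent given $t$, so
$$B=\mathbb E\big(\mu(1+t)-\mu(1-t)\big)^2.$$
This is positive because $\mu$ is continuous and $\mu(2)>\mu(0)$.

The conditional variance of $M^{-1}\sum_kV_k^2$ is at most $C/M$. By Lemma 10.1 and the Lipschitz continuity of $\Psi$, its conditional mean is within $C\sqrt v$ of $2A+2B\sigma$ in $L^2(\nu)$. $\square$

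We now add two variables $x_1,x_2$, the endpoints of the edge to be tested. Consider the multilinear polynomial
$$G(x,y,y')=\tfrac12(3-y-y'+yy')-x(y+y'-1).$$
On $\{\pm1\}^3$, it is zero when $x=\min(y,y')$ and at least two otherwise. Inside the cube, $G$ is the mean of its corner values under independent randomized rounding. Hence $G\ge1-|x|$ everywhere, and $G\ge1/4$ when $\operatorname{sgn}x\ne\min(\operatorname{sgn}y,\operatorname{sgn}y')$. Define
$$p_0\propto\nu\cdot\exp\{-\beta G(x_1,y_1^1,y_1^2)-\beta G(x_2,y_1^3,y_1^4)\}.\tag{6}$$

By Lemma 10.1, there is $C_2$ such that the event $\mathcal B=\{\min_l|y_1^l|\ge1-C_2/\beta\}$ has $\nu(\mathcal B)\ge1/2$. On $\mathcal B$, the exponential in (6) is bounded below when $x_1$ and $x_2$ are within $1/\beta$ of the minima of their two input signs. Together with $G\ge1-|x|$, this shows that the normalizing constant in (6) is of order $\beta^{-2}$.

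Consequently, under $p_0$:

- the marginal density of the original $9M$ variables is at most $C\nu$;
- each of $|x_1|$ and $|x_2|$ has density at most $C\beta e^{-\beta(1-x)}$;
- each of $x_1$ and $x_2$ has the wrong sign with probability at most $C\beta e^{-\beta/4}$.

### 10.2 A Model with the Edge

For signs $y,y'$, we have $yy'=2\min(y,y')-y-y'+1$. Accordingly, put
$$U=\big(2S(x_1)-S(y_1^1)-S(y_1^2)+1\big)\big(2S(x_2)-S(y_1^3)-S(y_1^4)+1\big).$$
The three facts above and Lemma 10.1 give
$$\mathbb E_{p_0}(U-\sigma)^2\le Cv.\tag{7}$$
For $0<\varepsilon\le1$, let $p_1\propto p_0e^{\varepsilon U}$. Its only term involving both $x_1$ and $x_2$ is $4\varepsilon S(x_1)S(x_2)$.

**Lemma 10.3.** $\rho_{12}(p_1)\ge c\varepsilon$. The same holds after adjoining any independent pairwise model on further variables.

*Proof.* Draw a point from $\nu(\cdot\mid\mathcal B)$, draw $u_1,u_2$ independently and uniformly from $[1-1/\beta,1]$, and draw any further variables from their own law. For each $\omega\in\{\pm1\}^4$, form a point $X^\omega$ as follows. Apply the block flips that make $\operatorname{sgn}y_1^l=\omega_l$ for all $l$, and set
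$$x_1=u_1\min(\omega_1,\omega_2),\qquad x_2=u_2\min(\omega_3,\omega_4).$$
By the discussion of (6), each $X^\omega$ has density at most $Cp_1$.

The coordinates $x_1$ and $x_2$ each depend on two entries of $\omega$. Every other coordinate depends on at most one. So a function of any pair other than $\{x_1,x_2\}$ depends on at most three entries, and its sum against $\omega_1\omega_2\omega_3\omega_4$ vanishes. Since $\sum_{\omega_1,\omega_2}\omega_1\omega_2\min(\omega_1,\omega_2)=2$, every admissible $g$ satisfies
$$\sum_\omega\omega_1\omega_2\omega_3\omega_4\,(\log p_1-g)(X^\omega)=16\varepsilon S(u_1)S(u_2)\ge4\varepsilon.$$
One of the sixteen terms has modulus at least $\varepsilon/4$. Therefore
$$\frac{\varepsilon^2}{16}\le\sum_\omega\mathbb E\big[1\wedge(\log p_1-g)^2(X^\omega)\big]\le C\,\mathbb E_{p_1}[1\wedge(\log p_1-g)^2].\qquad\square$$

### 10.3 Models without the Edge

Let $\xi^2=\varepsilon/(BM)$. For $\zeta\in\{\pm1\}^M$, define
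$$p_\zeta\propto p_0\exp\Big\{\xi\sum_k\zeta_kV_k\Big\},\qquad q\propto p_0\prod_k\cosh(\xi V_k).$$
Each $p_\zeta$ is pairwise and lacks the edge $\{x_1,x_2\}$. The density $q$ serves only for comparison and need not be pairwise. Let $P$ be the uniform mixture of the laws $p_\zeta^{\otimes n}$, and let $Q=q^{\otimes n}$.

**Lemma 10.4.**
$$1+\chi^2(P\|Q)\le e^{Cn^2\varepsilon^2/M},\qquad\chi^2(p_1\|q)\le C\varepsilon^2(v+1/M).$$

*Proof.* Put $\tau_k=\tanh(\xi V_k)$. The local flips preserve $q$, so under $q$ the law of $(\tau_k)$ is invariant under independent sign changes. It follows that
$$p_\zeta=q\prod_k(1+\zeta_k\tau_k)$$
exactly, and that
$$\int\frac{p_\zeta p_{\zeta'}}q=\mathbb E_q\prod_k(1+\zeta_k\zeta_k'\tau_k^2)\le\mathbb E_q\exp\Big\{\sum_k\zeta_k\zeta_k'\tau_k^2\Big\}.$$
Raise this to the power $n$ and average over independent uniform $\zeta,\zeta'$. Since $\tau_k^2\le4\xi^2$,
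$$1+\chi^2(P\|Q)\le\mathbb E_Q\prod_k\cosh\Big(\sum_{\alpha=1}^n\tau_k(X^\alpha)^2\Big)\le e^{8Mn^2\xi^4}.$$
This proves the first bound.

For the second, define $W$ by $\sum_k\log\cosh(\xi V_k)=\varepsilon(W+A/B)$, so that $q\propto p_0e^{\varepsilon W}$. From $|\log\cosh x-x^2/2|\le x^4/12$, we get
$$W=\frac1{2BM}\sum_kV_k^2-\frac AB+O(1/M).$$
Lemma 10.2, the bound $C\nu$ on the marginal of $p_0$, and (7) give
$$\mathbb E_{p_0}(U-W)^2\le C(v+1/M).$$
Both $U$ and $W$ are bounded by constants. Thus $q\le Cp_0$, and
$$\chi^2(p_1\|q)=\frac{\operatorname{Var}_qe^{\varepsilon(U-W)}}{(\mathbb E_qe^{\varepsilon(U-W)})^2}\le C\varepsilon^2\,\mathbb E_{p_0}(U-W)^2.\qquad\square$$

*Proof of Theorems 5.3 and 5.7.* Constants may now depend on $\gamma$. Take
$$J=\lfloor d^{\gamma/2}\rfloor,\qquad M=2\lfloor d/(20J)\rfloor.$$
We use $J$ independent copies of the construction, each on $9M+2$ variables. The remaining variables are independent and uniform.

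In $p_1$ and in each $p_\zeta$, every vertex has degree at most ten. The maximum occurs at $y_1^1$ and $y_1^3$ in $p_1$: three neighbors come from $\mathcal H$, two are $z$ variables, two come from $G$, and three come from $U$. All these models have width at most $C_3\beta$, so we set $\beta=\kappa/C_3$. By Lemma 10.3, we can take $\varepsilon=C_4\rho\le1$ so that the distinguished edge of $p_1$ has strength at least $\rho$.

Let $\mathbb P_0$ be the law of the data when every copy has law $P$. For $1\le j\le J$, obtain $\mathbb P_j$ by giving copy $j$ the law $p_1^{\otimes n}$ instead. Each of these is a mixture of sampling distributions from the class. Define $\mathbb Q_0,\dots,\mathbb Q_J$ in the same way, with $Q$ in place of $P$.

Suppose that, for a small enough $c$,
$$n\le c\min\Big\{\frac{\log d}{v\rho^2},\ \frac{d^{1/2-\gamma}}\rho\Big\}.\tag{8}$$
By Lemma 10.4, for every $j\ge0$,
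$$\chi^2(\mathbb P_j\|\mathbb Q_j)\le e^{CJn^2\varepsilon^2/M}-1\le Cd^{-\gamma}.$$
The likelihood ratios $d\mathbb Q_j/d\mathbb Q_0$ are independent under $\mathbb Q_0$, so
$$\chi^2\Big(\frac1J\sum_{j=1}^J\mathbb Q_j\,\Big\|\,\mathbb Q_0\Big)\le\frac1Je^{Cn\varepsilon^2(v+1/M)}\le Cd^{-\gamma/4}.$$
Hence the total variation distance between $\mathbb P_0$ and $J^{-1}\sum_{j\ge1}\mathbb P_j$ is at most $Cd^{-\gamma/8}$. This is less than $1/3$ for large $d$.

Now consider a procedure that succeeds with probability at least $2/3$ throughout the class. Under $\mathbb P_0$, it reports one of the $J$ distinguished pairs with probability at most $1/3$. Under each $\mathbb P_j$ with $j\ge1$, it does so with probability at least $2/3$. This contradicts the total variation bound, so no such procedure exists under (8). The two bounds on $v$ give the two theorems. $\square$

*Proof of Corollary 5.4.* The hypothesis makes the first term the smaller one in Theorem 5.3. It also gives $\kappa\le d$ and $\kappa^{2h}\rho^{-2}\log d\le d$. For $n=\lceil C'\kappa^{2h}\rho^{-2}\log d\rceil$, we therefore have $\log(dn\kappa)\le3\log d+\log(2C')$. Theorem 5.1 with $a=1$ applies once $C'=C'(m,s)$ is large enough. $\square$
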